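# A SHORT CONVERGENCE PROOF FOR STOCHASTIC SCHATTEN MOMENTUM DESCENT UNDER UNBOUNDED GRADIENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) proved that Stochastic Schatten Momentum Descent (SSMD) with Momentum Variance Reduction (MVR) converges at rate $O(T^{-1/3})$ when both curvature and noise may grow with the gradient. We give a short, self-contained proof of this theorem with the same assumptions, constants and threshold on $T$. Its probabilistic part is a one-line induction, which compares the momentum error with an explicit predictable sequence. The same induction gives the $O(T^{-1/4})$ guarantees for Exponential Moving Average (EMA) and heavy-ball momentum, again with unchanged constants. A second comparison sequence removes the restriction on the step-size constant for MVR.

## 1 INTRODUCTION

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. This is the case $p=\infty$ of a step of fixed length in the Schatten-$p$ norm, and the case $p=2$ is normalized momentum. Since Cutkosky & Mehta (2020), such methods have been analyzed in two stages. A descent inequality reduces convergence to a bound on the first moment of the momentum error $e_t$, and a variance computation supplies that bound. Combined with the STORM estimator of Cutkosky & Orabona (2019), this gives the rate $O(T^{-1/3})$ under bounded variance. See Qian et al. (2025) for general norms, and Jiang et al. (2026, Lemma A.3) for a compact Euclidean proof.

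The second stage breaks down when the noise grows with the gradient. The variance computation then produces $\mathbb E\|\nabla F\|^2$, whereas the descent inequality controls only $\mathbb E\|\nabla F\|$. For EMA momentum, Liu & Zhou (2025) and Zhang & Lin (2026) handle this with first-moment martingale inequalities and a batch size that depends on how fast the noise grows. Liu et al. (2023) obtain $O(T^{-1/3})$ for Euclidean normalized STORM, using a constant batch size and parameters tuned to the problem. Shulgin et al. (2026) treat momentum under expected smoothness by a self-bounding argument. Chayti & Fakhouri (2026) allow affine noise in a method that uses Hessian–vector products.

Anonymous (2026), which we call the source, obtains $O(T^{-1/3})$ in every Schatten geometry with one sample per step and any affine growth of the noise. Its proof is the only one we know for this statement. *We show that most of its error analysis becomes unnecessary once the squared error is divided by the right weight.*

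**Organization** Section 2 fixes the notation and the algorithms, Section 3 states the assumptions and results, and Section 4 concludes. Appendices A and B contain the entire proof of the main theorem. Appendix C treats EMA and heavy-ball momentum, and Appendix D treats arbitrary step-size constants.

### 1.1 Summary of Results

**A Weight That Is Its Own Bound** Let $g_t=c+\|\nabla F(W_t)\|_q$ for a fixed $c>0$. Let $\beta$ be the momentum decay, and let $\nu_0$ bound the initial error. One expects the error at time $t$ to have size

$$s_t=\beta^t\nu_0+\lambda g_t$$

with $\lambda$ small. We use this guess itself as the weight. The statement

$$\mathbb E\big[\|e_t\|_F^2/s_t\big]\le \mathbb E s_t$$

passes from $t-1$ to $t$ in one line, and it implies $\mathbb E\|e_t\|_F\le\mathbb E s_t$. We call $s_t$ an *envelope*. The value of $\lambda$ that closes the induction gives exactly the constant in the source's theorem.

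**Theorem 1** (Informal statement of Theorems 2 and 4)**.** *Under generalized smoothness and affine bounds on the noise and its differences, SSMD-MVR with step size $\eta_0T^{-2/3}$ has average expected gradient norm $O(T^{-1/3})$ for every $\eta_0>0$. For the values of $\eta_0$ allowed in the source, the bound holds with the source's constants.*

**Comparison to Related Works** Table 1 compares the two proofs. Three ideas come from the source: the scale $g_t$, its slow variation along the iterates, and the use of a weighted second moment. The descent step is that of Cutkosky & Mehta (2020), written in a general norm.

| Task | Source (its equation numbers) | This paper |
|---|---|---|
| Weight | $g_t$ (99) | $\beta^t\nu_0+\lambda g_t$ |
| Initial error | Split off, leaving a second process (97)–(98) | Part of the weight |
| Second moment | New contraction factor, recursion unrolled (101)–(102) | One-line induction |
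| First moment | Auxiliary moving average, Cauchy–Schwarz, AM–GM, exchange of a double sum (103)–(105) | AM–GM |
| Constant $b_0$ | Upper estimate of a sharper, $T$-dependent coefficient (57)–(60) | Read off from $\lambda$ |
| Error bound obtained | For the time average | At every iteration |

Table 1: The analysis of the MVR error in Anonymous (2026) and here.

Dividing a squared martingale by a predictable increasing weight is a classical device; see Garsia (1973). Our Lemma 2 is a discounted form of it. Taking $\beta=1$ and $s_t$ equal to $\sqrt2$ times the conditional square function gives the first-moment inequality of Wang (1991). Our contribution is the choice of envelopes and the proofs they give. We use none of these papers' results as a black box. The only facts about matrices that we assume are Schatten duality and the comparison of $\ell_p$ norms.

## 2 MATHEMATICAL PRELIMINARIES

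For $X\in\mathbb R^{m\times n}$, write $\|X\|_p$ for the Schatten-$p$ norm, that is, the $\ell_p$ norm of the singular values. Thus $\|X\|_2=\|X\|_F$. Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$, and put

$$r=\min\{m,n\},\qquad \bar p=\min\{p,2\},\qquad \bar q=\max\{q,2\},$$

$$\rho=r^{\max\{\frac1q-\frac12,0\}}=r^{\max\{\frac12-\frac1p,0\}},\qquad \kappa=r^{\max\{\frac12-\frac1q,0\}}.$$

Comparing $\ell_p$ norms on $\mathbb R^r$ gives

$$\|X\|_{\bar p}\le\rho\|X\|_p,\qquad \|X\|_q\le\rho\|X\|_{\bar q}\le\rho\|X\|_F,\qquad \|X\|_F\le\kappa\|X\|_q. \tag{1}$$

The norms $\|\cdot\|_p$ and $\|\cdot\|_q$ are dual under $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. Let $\mathcal D_p$ be any measurable map with

$$\|\mathcal D_p(M)\|_p\le1,\qquad \langle M,\mathcal D_p(M)\rangle=\|M\|_q. \tag{2}$$

**The Algorithms.** The objective is $F(W)=\mathbb E f(W;\xi)$, and $\xi_0,\xi_1,\dots$ are independent copies of $\xi$. Fix a deterministic $W_0$, a step size $\eta>0$ and a weight $a\in(0,1]$. Set $\beta=1-a$, with $\beta^0=1$. All three algorithms start from $M_0=\nabla f(W_0;\xi_0)$ and move by

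$$W_{t+1}=W_t-\eta\,\mathcal D_p(M_t).$$

For $t\ge1$ their momenta are

$$\begin{aligned}
\text{MVR:}\quad & M_t=\nabla f(W_t;\xi_t)+\beta\big(M_{t-1}-\nabla f(W_{t-1};\xi_t)\big),\\
\text{EMA:}\quad & M_t=\beta M_{t-1}+a\nabla f(W_t;\xi_t),\\
\text{Heavy-ball:}\quad & M_t=\beta M_{t-1}+\nabla f(W_t;\xi_t).
\end{aligned}$$

These are Algorithms 1–3 of the source, with the heavy-ball index shifted by one.

## 3 MAIN THEORETICAL RESULTS

Denote the gradient noise and the largest gradient norm on a segment by

$$N(W;\xi)=\nabla f(W;\xi)-\nabla F(W),\qquad \Gamma(X,Y)=\max_{Z\in[X,Y]}\|\nabla F(Z)\|_q.$$

The assumptions below are those of the source, with the same numbering. Each holds for all $X,Y\in\mathbb R^{m\times n}$, and the constants $L_i,\delta_i,\sigma_i$ are nonnegative.

**Assumption 1** (Regularity)**.** $F$ is continuously differentiable and $F\ge F^*>-\infty$.

**Assumption 2** (Unbiasedness)**.** $\mathbb E N(X;\xi)=0$.

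**Assumption 3** (Clipped Schatten Smoothness)**.** $\|\nabla F(X)-\nabla F(Y)\|_{\bar q}\le\big(L_0+L_1\Gamma(X,Y)\big)\|X-Y\|_{\bar p}$.

**Assumption 4** (Affine Variance of Differences)**.** $\mathbb E\|N(X;\xi)-N(Y;\xi)\|_q^2\le\big(\delta_0+\delta_1\Gamma(X,Y)\big)^2\|X-Y\|_p^2$.

**Assumption 5** (Affine Variance)**.** $\mathbb E\|N(X;\xi)\|_F^2\le\sigma_0^2+\sigma_1^2\|\nabla F(X)\|_q^2$.

Fix any $c>0$, and let $L_c=\max\{L_1,L_0/c\}$, $\delta_c=\max\{\delta_1,\delta_0/c\}$ and $\sigma_c=\max\{\sigma_1,\sigma_0/c\}$. For $x\ge0$ we then have

$$L_0+L_1x\le L_c(c+x),\qquad \delta_0+\delta_1x\le\delta_c(c+x),\qquad \sqrt{\sigma_0^2+\sigma_1^2x^2}\le\sigma_c(c+x). \tag{3}$$

Along a run, write

$$e_t=M_t-\nabla F(W_t),\qquad g_t=c+\|\nabla F(W_t)\|_q,\qquad \bar g_t=c+\Gamma(W_{t-1},W_t),\qquad h=\eta\rho^2L_c.$$

**Lemma 1** (One Step of SSMD)**.** *Suppose Assumptions 1 and 3 hold and $h<1$. For $t\ge1$,*

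$$\|\nabla F(W_t)-\nabla F(W_{t-1})\|_q\le h\bar g_t\qquad\text{and}\qquad g_{t-1},\,g_t\in\big[(1-h)\bar g_t,\ \bar g_t\big]. \tag{4}$$

*For $t\ge0$,*

$$\|\nabla F(W_t)\|_q\le\frac{F(W_t)-F(W_{t+1})}{\eta}+2\|e_t\|_q+\frac{h}{2(1-h)}\,g_t. \tag{5}$$

The proof is in Appendix A.

All our results bound the quantity

$$G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(W_t)\|_q.$$

Given $\eta_0>0$, put

$$\Delta=F(W_0)-F^*,\qquad \nu_0=\sqrt{\sigma_0^2+\sigma_1^2\|\nabla F(W_0)\|_q^2},\qquad h_0=\eta_0\rho^2L_c.$$

When $h_0<2/3$, also put

$$d_0=\frac{2-3h_0}{2(1-h_0)}=1-\frac{h_0}{2(1-h_0)}>0.$$

**Theorem 2** (SSMD with MVR; Theorem 3 of the source)**.** *Suppose Assumptions 1–5 hold and $h_0<2/3$. Let*

$$b_0=\frac{2\rho}{\sqrt{1-h_0}}\Big(\sigma_c+\frac{\kappa\eta_0\delta_c}{1-h_0}\Big).$$

*For every integer $T\ge\max\{1,(2b_0/d_0)^3\}$, MVR with $a=T^{-2/3}$ and $\eta=\eta_0T^{-2/3}$ satisfies*

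$$G_T\le\frac{2}{d_0}\Big(\frac{\Delta}{\eta_0}+2\rho\nu_0+cb_0\Big)T^{-1/3}+\frac{ch_0}{d_0(1-h_0)}\,T^{-2/3}.$$

The proof is in Appendix B. The two coefficients are the source's $\mathcal C_1^{\rm MVR}$ and $\mathcal C_2^{\rm MVR}$, and the condition on $T$ is its $T\ge T_0$.

**Theorem 3** (SSMD with EMA; Theorem 4 of the source)**.** *Suppose Assumptions 1, 2, 3 and 5 hold and $h_0<2/3$. Let*

$$b_0'=\frac{2\rho\sigma_c}{\sqrt{1-h_0}}+\frac{2h_0}{1-h_0}.$$

*For every integer $T\ge\max\{1,(2b_0'/d_0)^4\}$, EMA with $a=T^{-1/2}$ and $\eta=\eta_0T^{-3/4}$ satisfies*

$$G_T\le\frac{2}{d_0}\Big(\frac{\Delta}{\eta_0}+cb_0'\Big)T^{-1/4}+\Big(\frac{4\rho\nu_0}{d_0}+\frac{ch_0}{d_0(1-h_0)}\Big)T^{-1/2}.$$

**Corollary 1** (SSMD with Heavy-Ball Momentum; Corollary 1 of the source)**.** *Theorem 3 holds for heavy-ball momentum with $\nu_0+\|\nabla F(W_0)\|_F$ in place of $\nu_0$.*

Both are proved in Appendix C.

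To ensure $h_0<2/3$ one needs an upper bound on $L_1$. The next result, which is not in the source, shows that the rate of MVR does not depend on such knowledge.

**Theorem 4** (SSMD with MVR and Any Step-Size Constant)**.** *Suppose Assumptions 1–5 hold, let $\eta_0>0$ be arbitrary, and put $b_1=2\rho(1+h_0)(\sigma_c+2\kappa\eta_0\delta_c)$. For every integer $T\ge\max\{1,(4b_1)^3,(4h_0)^{3/2}\}$, MVR with $a=T^{-2/3}$ and $\eta=\eta_0T^{-2/3}$ satisfies*

$$G_T\le2\Big(\frac{\Delta}{\eta_0}+2\rho\nu_0+cb_1\Big)T^{-1/3}+2ch_0\,T^{-2/3}.$$

The proof is in Appendix D.

## 4 CONCLUSION

Theorem 2 rests on a comparison of two speeds. In one step the momentum forgets a fraction $a$ of its error, while the noise scale $g_t$ falls by at most a fraction $h<a$. The margin $a-h$ pays for the fresh noise, so in expectation the error stays below $\beta^t\nu_0+\lambda g_t$. Our proof keeps the source's dimension factors $\rho$ and $\kappa$, and we leave open whether they can be reduced under these assumptions.

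## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A BACKGROUND MATHEMATICS

**Conditioning.** Let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_t)$, with $\mathcal F_{-1}$ trivial, and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. A sequence is *predictable* if its term at time $t$ is $\mathcal F_{t-1}$-measurable. The sequences $W_t$, $g_t$ and $\bar g_t$ are predictable, and $\xi_t$ is independent of $\mathcal F_{t-1}$. Hence Assumptions 2, 4 and 5 apply under $\mathbb E_{t-1}$ at the points $W_{t-1}$ and $W_t$. Since $\|W_t-W_0\|_p\le t\eta$, the variables $F(W_t)$, $g_t$ and $\bar g_t$ are bounded for each $t$. In particular, all noise terms below are square-integrable.

*Proof of Lemma 1.* The segment $[W_t,W_{t+1}]$ has length at most $\eta$ in $\|\cdot\|_p$. For any two points $X,Y$ on it, Assumption 3 together with (1) and (3) gives

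$$\|\nabla F(X)-\nabla F(Y)\|_q\le\rho^2L_c\,\bar g_{t+1}\|X-Y\|_p\le h\bar g_{t+1}. \tag{6}$$

Taking the two endpoints gives the first part of (4) at time $t+1$. For the second part, let $X$ maximize $\|\nabla F\|_q$ on the segment and let $Y$ be either endpoint.

Now put $D=\mathcal D_p(M_t)$. By duality and the first inequality in (6),

$$\frac{F(W_t)-F(W_{t+1})}{\eta}=\int_0^1\langle\nabla F(W_t-\theta\eta D),D\rangle\,d\theta\ \ge\ \langle\nabla F(W_t),D\rangle-\frac h2\,\bar g_{t+1}.$$

By (2),

$$\langle\nabla F(W_t),D\rangle=\|M_t\|_q-\langle e_t,D\rangle\ge\|\nabla F(W_t)\|_q-2\|e_t\|_q.$$

Since $\bar g_{t+1}\le g_t/(1-h)$ by (4), this proves (5). $\square$

## B CONVERGENCE OF SSMD-MVR

The proof uses one intermediate lemma.

**Lemma 2** (Envelope)**.** *Let $(X_t)_{t\ge0}$ be adapted, square-integrable random matrices with $X_t=\beta X_{t-1}+U_t$ and $\mathbb E_{t-1}U_t=0$ for $t\ge1$. Let $(s_t)_{t\ge0}$ be positive, integrable and predictable. Suppose that*

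$$\mathbb E\|X_0\|_F^2\le s_0^2\qquad\text{and}\qquad \mathbb E_{t-1}\|U_t\|_F^2\le s_t(s_t-\beta s_{t-1})\quad(t\ge1). \tag{7}$$

*Then $\mathbb E\|X_t\|_F\le\mathbb E s_t$ for all $t\ge0$.*

### B.1 Proof of Theorem 2

Here $\eta=\eta_0a$ and $h=h_0a<a\le1$. Put

$$k=\sigma_c+\frac{\kappa\eta_0\delta_c}{1-h_0},\qquad \lambda=k\sqrt{\frac{a}{1-h_0}}.$$

Then $\lambda^2(a-h)=(ak)^2$ and $2\rho\lambda=b_0T^{-1/3}$.

**The noise.** The MVR update reads $e_t=\beta e_{t-1}+U_t$, where

$$U_t=aN(W_t;\xi_t)+\beta\big(N(W_t;\xi_t)-N(W_{t-1};\xi_t)\big).$$

Assumptions 2 and 5 give $\mathbb E_{t-1}U_t=0$ and $\mathbb E\|e_0\|_F^2\le\nu_0^2$. By Minkowski's inequality and Assumptions 4 and 5, with (1), (3) and (4),

$$\big(\mathbb E_{t-1}\|U_t\|_F^2\big)^{1/2}\le a\sigma_cg_t+\kappa\eta\delta_c\bar g_t\le a\Big(\sigma_c+\frac{\kappa\eta_0\delta_c}{1-h}\Big)g_t\le ak\,g_t. \tag{8}$$

**The envelope.** By (4),

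$$g_t-\beta g_{t-1}\ge(1-h)\bar g_t-\beta\bar g_t=(a-h)\bar g_t\ge(a-h)g_t. \tag{9}$$

The predictable sequence $s_t=\beta^t\nu_0+\lambda g_t$ therefore satisfies $s_0\ge\nu_0$ and

$$s_t(s_t-\beta s_{t-1})=s_t\,\lambda(g_t-\beta g_{t-1})\ge\lambda^2(a-h)g_t^2. \tag{10}$$

The right side equals $(ak\,g_t)^2$, so (8) and Lemma 2 give $\mathbb E\|e_t\|_F\le\mathbb E s_t$. (If $\lambda=0$, then $U_t=0$ and this bound is immediate.) With $b=2\rho\lambda$, (1) yields

$$2\,\mathbb E\|e_t\|_q\le2\rho\nu_0\beta^t+b\,\mathbb E g_t. \tag{11}$$

**The sum.** Take expectations in (5) and average over $0\le t<T$. Using (11), $\sum_t\beta^t\le1/a$ and $F\ge F^*$, we get

$$G_T\le\frac{\Delta}{\eta T}+\frac{2\rho\nu_0}{aT}+\Big(b+\frac{h}{2(1-h)}\Big)(c+G_T). \tag{12}$$

The condition on $T$ gives $b\le d_0/2$, and $h\le h_0$ gives $\frac{h}{2(1-h)}\le1-d_0$. The coefficient of $G_T$ on the right is thus at most $1-d_0/2$. As $G_T$ is finite,

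$$G_T\le\frac2{d_0}\Big(\frac{\Delta}{\eta T}+\frac{2\rho\nu_0}{aT}+cb\Big)+\frac{ch}{d_0(1-h_0)}. \tag{13}$$

Substituting $\eta T=\eta_0T^{1/3}$, $aT=T^{1/3}$, $b=b_0T^{-1/3}$ and $h=h_0T^{-2/3}$ proves the theorem. $\square$

### B.2 Proof of the Intermediate Lemma

We show by induction that $\mathbb E[\|X_t\|_F^2/s_t]\le\mathbb E s_t$. For $t=0$ this follows from (7), since $s_0$ is deterministic.

Let $t\ge1$. Condition (7) forces $s_t\ge\beta s_{t-1}$, so $\beta^2/s_t\le\beta/s_{t-1}$. Condition on $\mathcal F_{t-1}$, which fixes $s_t$ and $X_{t-1}$ and makes the cross term vanish. Then

$$\mathbb E\frac{\|X_t\|_F^2}{s_t}=\mathbb E\frac{\beta^2\|X_{t-1}\|_F^2+\mathbb E_{t-1}\|U_t\|_F^2}{s_t}\le\beta\,\mathbb E\frac{\|X_{t-1}\|_F^2}{s_{t-1}}+\mathbb E[s_t-\beta s_{t-1}]\le\mathbb E s_t.$$

Taking expectations in $2\|X_t\|_F\le\|X_t\|_F^2/s_t+s_t$ proves the lemma. $\square$

This completes the proof of the main theorem. The remaining appendices reuse it.

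## C CONVERGENCE OF SSMD-EMA

### C.1 Proof of Theorem 3

Now $h=h_0T^{-3/4}\le h_0a$. Hence $a-h\ge a(1-h_0)>0$, and (9) and (10) remain valid for any $\lambda\ge0$. The EMA error splits as $e_t=X_t+R_t$, where $X_0=e_0$, $R_0=0$ and

$$X_t=\beta X_{t-1}+aN(W_t;\xi_t),\qquad R_t=\beta\big(R_{t-1}+\nabla F(W_{t-1})-\nabla F(W_t)\big).$$

Put $\lambda=\sigma_c\sqrt{a/(1-h_0)}$. Then

$$\mathbb E_{t-1}\|aN(W_t;\xi_t)\|_F^2\le a^2\sigma_c^2g_t^2\le\lambda^2(a-h)g_t^2.$$

As before, (10) and Lemma 2 give $\mathbb E\|X_t\|_F\le\beta^t\nu_0+\lambda\,\mathbb E g_t$.

Next put $\mu=h/(a-h)$. We claim that $\|R_t\|_q\le\mu g_t$. This holds at $t=0$. If it holds at $t-1$, then (4) and (9) give

$$\|R_t\|_q\le\beta\mu g_{t-1}+h\bar g_t\le\beta\mu g_{t-1}+\mu(g_t-\beta g_{t-1})=\mu g_t.$$

Since $\mu\le h_0T^{-1/4}/(1-h_0)$, we have $2\rho\lambda+2\mu\le b_0'T^{-1/4}$. So (11) holds with $b=b_0'T^{-1/4}\le d_0/2$, and (13) follows. To finish, substitute $\eta T=\eta_0T^{1/4}$, $aT=T^{1/2}$ and $h\le h_0T^{-1/2}$. $\square$

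### C.2 Proof of Corollary 1

If $M_t$ is the heavy-ball momentum, then $aM_t$ obeys the EMA recursion. The direction $\mathcal D_p(M_t)$ also satisfies (2) for the matrix $aM_t$, so Lemma 1 holds with $e_t=aM_t-\nabla F(W_t)$. The proof in C.1 uses the initial momentum only through the bound $\mathbb E\|e_0\|_F^2\le\nu_0^2$. Here $e_0=aN(W_0;\xi_0)-\beta\nabla F(W_0)$, so that bound holds with $\nu_0+\|\nabla F(W_0)\|_F$ in place of $\nu_0$. $\square$

## D CONVERGENCE OF SSMD-MVR FOR ANY STEP-SIZE CONSTANT

When $h>a$, the scale $g_t$ can fall faster than the momentum forgets. We therefore add to the envelope a term that remembers earlier values of $g_t$.

*Proof of Theorem 4.* The condition on $T$ gives $h=h_0a\le1/4$, so (8) holds with $k=\sigma_c+2\kappa\eta_0\delta_c$. Put $\lambda=k\sqrt a$ and define the predictable sequence

$$s_t=u_t+\lambda g_t,\qquad u_0=\nu_0,\qquad u_t=\beta(u_{t-1}+\lambda hg_{t-1}).$$

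Then $s_0\ge\nu_0$ and $s_t\ge\lambda g_t$. Since $(1-h)g_{t-1}\le g_t$ by (4),

$$s_t-\beta s_{t-1}=\lambda\big(g_t-\beta(1-h)g_{t-1}\big)\ge\lambda a\,g_t.$$

Thus $s_t(s_t-\beta s_{t-1})\ge(ak\,g_t)^2$, and Lemma 2 gives $\mathbb E\|e_t\|_F\le\mathbb E s_t$. (Again this is immediate if $\lambda=0$.)

With all sums over $0\le t<T$, the recursion for $u_t$ gives $\sum u_t\le\nu_0+\beta\sum u_t+\lambda h\sum g_t$. Since $h/a=h_0$, it follows that

$$\sum s_t\le\frac{\nu_0}{a}+\lambda(1+h_0)\sum g_t.$$

Averaging (5) and using (1) now gives (12) with $b=2\rho\lambda(1+h_0)=b_1T^{-1/3}\le1/4$. Also $\frac{h}{2(1-h)}\le h\le1/4$, so the coefficient of $G_T$ on the right of (12) is at most $1/2$. Therefore

$$G_T\le2\Big(\frac{\Delta}{\eta T}+\frac{2\rho\nu_0}{aT}+cb+ch\Big),$$

which is the stated bound. $\square$
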